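# Aggregation Has a Price: Computational Limits of Relative-Shift Regression for Microbiome Compositional Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Relative-shift regression predicts an outcome from untransformed microbial proportions and uses a taxonomic tree to merge taxa with equal effects. The right aggregation is unknown and is usually learned by convex regularization. We ask whether any efficient method could learn it better. With $n$ subjects and $k$ true groups, exhaustive search has prediction error of order $k/n$ on every tree and every compositional design, while a retuned *Node $\ell_1$* estimator attains $(k/n)^{2/3}$. Our main result is that the exponent $2/3$ is optimal among all polynomial-time estimators, under the standard conjecture that noisy parity equations are hard. The lower bound holds for every fixed ratio $k/n\le 1/2$, is tight up to a factor $\log^{2/3}(n/k)$, and does not restrict the form of the fitted values. A gap in the exponent persists for taxonomies with only two ranks. The proof uses the Hamming code to fit a parity equation into the simplex with little loss of signal. For $k=n^\alpha$ with $2/3<\alpha<1$, we prove the same lower bound unconditionally for low-degree estimators.

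## 1 Introduction

A microbiome study records the proportions of many taxa, most of which are absent from most subjects. Related taxa are therefore pooled before their association with an outcome is assessed. The appropriate rank can differ across the taxonomy. One order may act as a unit, while the genera of another have distinct effects.

Li, Li and Chen (2020) addressed this problem with the relative-shift model, a linear regression on the proportions themselves. Taxa with equal coefficients can be merged without changing the model. Building on the tree parameterization of Yan and Bien (2021), they proposed three convex penalties that select the groups. Related methods have been developed for log-contrast models (Bien et al., 2021) and heterogeneous populations (Xu and Hu, 2026).

The accuracy attainable in this problem is not well understood. An oracle who knows the $k$ true groups has prediction error of order $k/n$. For $p$ taxa, Li, Li and Chen (2020) proved a bound of order $k\sqrt{\log(p)/n}$ for two of their penalties, and left a fuller comparison of penalties open. Faster bounds for related tree estimators require compatibility conditions on the design (Li and Wang, 2026; Corillon et al., 2026). Such conditions are hard to justify when many taxa are rare. It is natural to hope that a better penalty, or a different kind of algorithm, would match the oracle on all compositional designs.

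Existing hardness results for sparse regression do not decide this question. Zhang et al. (2014) and Foster et al. (2015) require the estimate to be sparse, and Zhang et al. (2017) treat coordinate-separable penalties. Buhai et al. (2024) and Kelner et al. (2024) allow dense estimates. They obtain a gap between $k$ and $k^2$ samples for Gaussian designs from a conjecture on sparse principal components. None of these results concerns rows in the simplex. Rescaling a hard design to fit there weakens its signal, and the size of that loss determines the rate.

In this paper, we identify the best exponent of $k/n$ that is attainable in polynomial time. It is $2/3$, whereas unlimited computation attains exponent $1$. Not knowing the aggregation thus costs a constant factor statistically, and a factor of about $(n/k)^{1/3}$ computationally. The simplest of the three penalties already attains the optimal exponent. The lower bound assumes that random systems of parity equations are hard to distinguish from nearly satisfiable ones.

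The lower bounds are our contribution; the upper bounds follow from established techniques. The closest precedent for the reduction is Daniely (2016), who proved hardness of learning halfspaces by replacing parity with a low-degree polynomial that is correct on most inputs. A sharp rate needs more, namely the best possible trade-off between the size of the coefficients and the probability of error. We obtain it from the Hamming code. The sign patterns involved are those of the Hadamard predicate used in hardness of approximation (Samorodnitsky and Trevisan, 2006; Chan, 2016).

## 2 Relative-Shift Regression with Unknown Aggregation

### 2.1 Model

We consider the model
$$
y=X\beta^*+\varepsilon, \tag{1}
$$
where the rows of $X\in\mathbb R^{n\times p}$ are compositions. The $p$ taxa are the leaves of a rooted tree $T$. The *clade* of a node is the set of leaves at or below it. The *height* of $T$ is the largest number of edges from the root to a leaf, so a taxonomy running from phylum to species has height 6.

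Following Yan and Bien (2021), a set of nodes is an *aggregating set* if its clades partition the leaves. Let $B(\beta,T)$ be the smallest aggregating set such that $\beta$ is constant on each of its clades. The parameter space is
$$
\Theta(T,k)=\{\beta\in[-1,1]^p:\ |B(\beta,T)|\le k\}.
$$
This is the class in Corollary 1 of Li, Li and Chen (2020), with the coefficient bound set to one. We write $\|v\|_n^2=\|v\|^2/n$. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences.

### 2.2 Two Estimators

The *exhaustive estimator* minimizes $\|y-X\beta\|$ over all $\beta$ with $|B(\beta,T)|\le k$. Computing it by enumeration takes time exponential in $k$.

For the second estimator, let $A\in\{0,1\}^{p\times|T|}$ have the clade indicators as its columns. The *Node $\ell_1$* fit is $XA\hat\gamma$, where
$$
\hat\gamma\in\arg\min_\gamma\ \tfrac12\|y-XA\gamma\|_n^2+\lambda\|\gamma\|_1. \tag{2}
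$$
Li, Li and Chen (2020) fix the root coefficient in advance. We penalize it like the others, which avoids a centering convention.

## 3 Construction of Hard Compositional Designs

### 3.1 A Short Formula for Parity

Let $q=2^\ell\ge4$, $\Omega=\mathbb F_2^\ell\setminus\{0\}$ and $K=|\Omega|=q-1$. Orthogonality of characters gives
$$
-\sum_{\omega\in\Omega}(-1)^{\langle\zeta,\omega\rangle}=1-q\,\mathbf 1(\zeta=0),\qquad \zeta\in\mathbb F_2^\ell. \tag{3}
$$
For $\omega\in\Omega$, the set $H_\omega=\{a\in\Omega:\langle a,\omega\rangle=0\}$ has $(K-1)/2$ elements. For $w\in\{\pm1\}^\Omega$, let $\operatorname{syn}(w)=\sum_{a:\,w_a=-1}a$ be its syndrome in the Hamming code.

**Lemma 1.** *For all $w\in\{\pm1\}^\Omega$ and $\zeta\in\mathbb F_2^\ell$,*
$$
-\sum_{\omega\in\Omega}(-1)^{\langle\zeta,\omega\rangle}\prod_{a\in H_\omega}w_a
=\bigl[1-q\,\mathbf 1\{\zeta=\operatorname{syn}(w)\}\bigr]\prod_{a\in\Omega}w_a .
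$$

For example, $w_1w_2w_3=-(w_1+w_2+w_3)$ unless the three signs agree.

Two features of the lemma matter. First, the degree on the left is strictly below $K/2$, the conjectured threshold exponent for solving noisy parity equations. Second, the coefficients are as small as possible. Suppose a polynomial of degree less than $K$ equals parity outside a fraction $f$ of inputs, and its coefficients have absolute sum $L$. It is orthogonal to parity, so $fL\ge1-f$. Lemma 1 attains equality, with $f=1/q$ and $L=q-1$.

### 3.2 Shared and Private Taxa

Fix integers $m\ge1$ and $h\ge2$ and a power of two $b\ge2$. Put $q=b^h$ and $r=qm$. We use a tree of height $h$ with two kinds of leaves.

- There are $2m$ *shared taxa*, labelled $(j,\xi)$ with $j\in\{1,\dots,m\}$ and $\xi=\pm1$. They are children of the root.
- There are $r$ *private taxa*, labelled $1,\dots,r$. They are the leaves of $bm$ complete $b$-ary trees of height $h-1$, whose roots are also children of the root.

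Suppose we are given an index $j(i,\omega)\in\{1,\dots,m\}$ and a sign $\xi_{i\omega}$ for each $i\le r$ and $\omega\in\Omega$. They define $r$ compositions $x^{(1)},\dots,x^{(r)}$, which we call *community types*. For each $\omega$, type $i$ places mass $1/(2q)$ on the shared taxon $(j(i,\omega),\xi_{i\omega})$, with masses added if a taxon repeats. It places the remaining mass $(q+1)/(2q)$ on private taxon $i$.

**Lemma 2.** *Suppose $\theta\in\{\pm1\}^m$ and $z\in\{\pm1\}^r$ satisfy*
$$
\sum_{\omega\in\Omega}\xi_{i\omega}\theta_{j(i,\omega)}=z_i \tag{4}
$$
*for all but at most $3m$ values of $i$. Then there is $\beta\in[-1,1]^p$, with at most $5m$ nonzero entries and $|B(\beta,T)|<3hbm$, such that*
$$
\beta^Tx^{(i)}=z_i/(2q)\qquad\text{for every } i.
$$

The private taxa correct the exceptions, so model (1) holds exactly. With $4q^2$ subjects of each type, every $z_i$ is observed at unit signal-to-noise ratio, and $n=4q^3m$. An estimator that cannot share information across types then has error of order $q^{-2}$, which is of order $(m/n)^{2/3}$. Our proofs show that sharing information is computationally hard.

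## 4 Theory

We first state the conditions on the regression problem. All proofs are in Appendix A.

**Assumption 1.** The entries of $\varepsilon$ are independent $N(0,1)$ variables.

**Assumption 2.** The entries of $X$ are nonnegative rationals, and each row sums to one. Every internal node of $T$ has at least two children.

An *estimator* receives $(T,k,X,y)$ and returns any vector $\hat\mu\in\mathbb R^n$. Its worst-case risk is
$$
R_n(\hat\mu,k)=\sup_{p,\,T,\,X}\ \sup_{\beta^*\in\Theta(T,k)}E\|\hat\mu-X\beta^*\|_n^2 .
$$

**Proposition 1.** *Suppose Assumptions 1–2 hold and $2\le k\le n$.*

*(a) The exhaustive estimator has $R_n\le 28k/n$, and every estimator has $R_n\ge0.15k/n$.*

*(b) There is an absolute constant $C_0$ such that the Node $\ell_1$ estimator has $R_n\le C\lambda k$ whenever $\lambda\ge C_0n^{-2/3}k^{-1/3}$. In particular, it attains $R_n\le C(k/n)^{2/3}$.*

Part (a) uses the usual count of pruned subtrees. Part (b) uses Jensen's inequality to reduce the problem to the entropy calculation for total variation regression (Mammen and van de Geer, 1997). Van de Geer and Lederer (2013) likewise used entropy to justify smaller tuning parameters for correlated designs.

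We now turn to computation. A *polynomial-time* estimator is a randomized algorithm that reads $y$ to polynomially many binary digits and runs in time polynomial in the length of its input. Define
$$
R_{\rm poly}(\tau)=\inf_{\hat\mu\ \text{polynomial-time}}\ \limsup_{n\to\infty}R_n(\hat\mu,\lfloor\tau n\rfloor).
$$
The algorithm and the exponent of its running time may depend on $\tau$. Define $R^h_{\rm poly}(\tau)$ in the same way for trees of height at most $h$. Without the time restriction, Proposition 1(a) shows that the infimum lies between $0.15\tau$ and $28\tau$.

A *$K$-XOR system* consists of $r$ equations $\prod_{a=1}^K s_{v_{ia}}=z_i$ in unknowns $s\in\{\pm1\}^N$, each involving $K$ distinct variables. It is *random* if the tuples $(v_{i1},\dots,v_{iK})$ and the signs $z_i$ are all independent and uniform.

**Assumption 3.** Fix any odd $K\ge3$ and any constants $\eta,\kappa>0$, and let $r=\lceil\kappa N^{(K-1)/2}\rceil$. No randomized polynomial-time algorithm has both of the following properties.

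1. For all large $N$, it accepts with probability at least $2/3$ every system in which some assignment violates at most $\eta r$ equations.
2. It accepts a random system with probability $o(1)$.

Assumption 3 follows from the usual conjecture that noisy $K$-XOR, also called sparse learning parity with noise, is hard with $N^{K/2-\epsilon}$ equations and constant noise. Assumptions of this kind go back to Feige (2002) and Alekhnovich (2003); see also Barak and Moitra (2016). The conjecture is supported by sum-of-squares lower bounds (Schoenebeck, 2008; Kothari et al., 2017). Bangachev (2026) reviews the known algorithms.

**Theorem 1.** *Suppose Assumptions 1–3 hold, and let $0<\tau\le1/2$. Then*
$$
c\left\{\frac{\tau}{\log(1/\tau)}\right\}^{2/3}\le R_{\rm poly}(\tau)\le C\tau^{2/3}. \tag{5}
$$
*Moreover, for each $h\ge2$ there is $c_h>0$, depending only on $h$, such that*
$$
R^h_{\rm poly}(\tau)\ge c_h\,\tau^{2h/(3h-1)}. \tag{6}
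$$

Thus no efficient estimator satisfies a uniform bound $C(k/n)^{2/3+\epsilon}$ for any $\epsilon>0$. This covers data-adaptive weights, efficiently fitted nonconvex penalties, and predictors that use no aggregation at all. The exponent in (6) is $4/5$ for two ranks and $12/17$ for six. With one rank there is no gap, because there are only two aggregating sets to search.

The logarithm in (5) counts the nodes needed to reach a private taxon. It disappears if complexity is measured by the number of nonzero node coefficients. The lower bounds also apply to prediction for new subjects.

**Corollary 1.** *Suppose Assumptions 1–3 hold, and let $0<\tau\le1/2$.*

*(a) If $\Theta(T,k)$ is replaced by $\{A\gamma:\|\gamma\|_0\le k,\ \|\gamma\|_\infty\le1\}$, then $c\tau^{2/3}\le R_{\rm poly}(\tau)\le C\tau^{2/3}$.*

*(b) Let the rows of $X$ be drawn independently from a finitely supported distribution that is given to the estimator. Let the loss of a predictor $\hat f$ be the mean of $\{\hat f(x)-x^T\beta^*\}^2$ under that distribution. The lower bounds in (5) and (6) hold for the worst-case risk in this setting.*

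Theorem 1 holds $k/n$ fixed as $n$ grows. Our last result lets $k/n$ decay polynomially and does not use Assumption 3. It is in the low-degree framework for estimation (Schramm and Wein, 2022).

**Definition 1.** Given a prior on $(X,\beta^*)$, an estimator has *degree at most $D$* if each fitted value is a finite sum of square-integrable functions, each depending on the compositions and responses of at most $D$ subjects.

All polynomials of degree at most $D$ in the entries of $(X,y)$ are included.

**Theorem 2.** *Suppose Assumptions 1–2 hold. There is an absolute constant $c_0>0$ with the following property. If $k\le n/2$ and*
$$
1\le D\le \frac{c_0k^3}{n^2\log^4n},
$$
*then there are a tree $T$ and a prior on $(X,\beta^*)$, with $\beta^*\in\Theta(T,k)$ always, under which every estimator of degree at most $D$ satisfies*
$$
E\|\hat\mu-X\beta^*\|_n^2\ge c\left\{\frac{k}{n\log(n/k)}\right\}^{2/3}.
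$$

For $k=n^\alpha$ with $2/3<\alpha<1$, improving on the exponent $2/3$ therefore requires degree at least $n^{3\alpha-2-o(1)}$.

## 5 Discussion

We have shown that, under Assumption 3, tree-guided convex regularization attains the best exponent available to any efficient method for relative-shift regression. An efficient guarantee of order $k/n$ must therefore use more than compositionality and a tree, for instance a condition on the design. The hard designs are worst-case constructions, and we do not claim that they resemble typical microbiome data.

Several questions remain open. First, Theorem 1 concerns fixed $k/n$, so it does not by itself exclude a bound such as $k\log(p)/n$. Theorem 2 excludes such bounds for low-degree estimators only. It should be read as evidence, since low-degree predictions can fail (Błasiok et al., 2026; Jia and Vijayaraghavan, 2026). Second, we do not know the efficient rate when $k$ is polynomially smaller than $n^{2/3}$. Third, for fixed height $h$ our results place the optimal exponent between $2/3$ and $2h/(3h-1)$. A shallow taxonomy may still allow a modest improvement over *Node $\ell_1$*.

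## Appendix A. Proofs of the Theoretical Results

**Proof of Lemma 1.** For each $\omega\in\Omega$,
$$
\prod_{a\in\Omega}w_a\prod_{a\in H_\omega}w_a=\prod_{a:\,\langle a,\omega\rangle=1}w_a=(-1)^{\langle \operatorname{syn}(w),\omega\rangle}.
$$
The left side of the lemma is therefore $-\prod_{a\in\Omega} w_a\sum_{\omega\in\Omega}(-1)^{\langle\zeta+\operatorname{syn}(w),\omega\rangle}$. Now apply (3). ∎

**Proof of Lemma 2.** Let $g_i$ be the left side of (4), so that $|g_i|\le q-1$. Give shared taxon $(j,\xi)$ the coefficient $\xi\theta_j$, and private taxon $i$ the coefficient $(z_i-g_i)/(q+1)$. All coefficients lie in $[-1,1]$, and
$$
\beta^Tx^{(i)}=\frac{g_i}{2q}+\frac{z_i-g_i}{2q}=\frac{z_i}{2q}.
$$
At most $3m$ private coefficients are nonzero, so $\beta$ has at most $5m$ nonzero entries.

Start with the aggregating set formed by the $(2+b)m$ children of the root. Repeatedly replace an internal node by its children if its clade contains a nonzero coefficient. There are at most $3m(h-1)$ replacements, and each adds $b-1$ nodes. At the end $\beta$ is constant on each clade, so
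$$
|B(\beta,T)|\le(2+b)m+3m(h-1)(b-1)<3hbm. \qquad ∎
$$

The next lemma says that independent signs cannot be denoised.

**Lemma 3.** *Let $z$ be uniform on $\{\pm1\}^r$. For each $i$, observe $n_i\ge0$ variables distributed as $N\{z_i/(2q),1\}$, all independent given $z$, where $\sum_in_i\le4q^2r$. Every randomized estimator $\hat z$ satisfies*
$$
E\|\hat z-z\|^2\ge0.15r,\qquad \Pr(\|\hat z-z\|^2\le0.1r)\le C/r .
$$

**Proof.** Let $e_i$ be the smaller of the two posterior probabilities for $z_i$. The $e_i$ are independent, with $Ee_i=\Phi\{-\sqrt{n_i/(4q^2)}\}$, where $\Phi$ is the standard normal distribution function. The function $x\mapsto\Phi(-\sqrt x)$ is convex and decreasing. Hence $\sum_iEe_i\ge r\Phi(-1)>0.15r$.

Let $J_i=\mathbf 1(\hat z_iz_i\le0)$, so that $(\hat z_i-z_i)^2\ge J_i$. Given the data and the estimator's randomness, the $J_i$ are independent with means at least $e_i$. This gives the first claim.

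By Chebyshev's inequality, $\sum_ie_i\ge0.13r$ except with probability $C/r$. On that event, a conditional application of the same inequality gives $\sum_iJ_i>0.1r$ except with probability $C/r$. ∎

**Proof of Proposition 1.** (a) An aggregating set of size at most $k$, together with its ancestors, has at most $2k-1$ nodes. Traverse these in depth-first order and record whether each is split. The record determines the set, so there are at most $2^{2k-1}$ such sets.

For each set $B$, let $P_B$ project onto the span of $X\beta^*$ and the columns of $XA$ indexed by $B$. Its rank is at most $k+1$. The least squares inequality $\|\hat\mu-X\beta^*\|^2\le2\varepsilon^T(\hat\mu-X\beta^*)$ gives
$$
\|\hat\mu-X\beta^*\|^2\le4\max_B\|P_B\varepsilon\|^2.
$$
Since $E\exp(\chi_d^2/4)=2^{d/2}$, Jensen's inequality yields
$$
E\max_B\|P_B\varepsilon\|^2\le4\log\{2^{2k-1}2^{(k+1)/2}\}\le7k .
$$

For the lower bound, take a tree of height one with $k$ leaves. Let every subject carry a single taxon, with $n_j\ge1$ subjects carrying taxon $j$. Put $\beta_j^*=z_j/\sqrt{n_j}$ for independent uniform signs $z_j$. Averaging fitted values within taxa can only reduce the loss. The problem then becomes that of estimating each $z_j$ from one $N(z_j,1)$ observation. Each contributes at least $\Phi(-1)>0.15$ to the total squared error.

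(b) We use Theorem 2.7.5 of van der Vaart and Wellner (1996). It implies that, for every probability measure $Q$ on $\mathbb R$, the nondecreasing functions with values in $[0,1]$ have $L_2(Q)$ metric entropy at most $C/t$ at radius $t$.

Order the leaves so that every clade is an interval. A clade indicator, and also its negative, is a difference of two nondecreasing $\{0,1\}$-valued functions. Hence $\|\Delta\|_1\le k$ implies $A\Delta=k(f_1-f_2)$ with $f_1,f_2$ nondecreasing and valued in $[0,1]$.

Let $Q$ give leaf $j$ the mass $n^{-1}\sum_ix_{ij}$. Jensen's inequality in each row gives $\|Xv\|_n\le\|v\|_{L_2(Q)}$ for every $v$. Therefore $\{XA\Delta:\|\Delta\|_1\le k\}$ has entropy at most $Ck/t$ in $\|\cdot\|_n$. Put $\delta=(k/n)^{1/3}$ and
$$
Z=\sup\{\varepsilon^TXA\Delta/n:\ \|\Delta\|_1\le k,\ \|XA\Delta\|_n\le\delta\}.
$$
Dudley's entropy bound gives
$$
EZ\le \frac C{\sqrt n}\int_0^{2\delta}\sqrt{k/t}\,dt\le C\delta^2 .
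$$
By Markov's inequality, for a suitable $C_0\ge1$ we have $Z\le C_0\delta^2\le\lambda k$ with probability at least $2/3$.

Write $\beta^*=A\gamma^*$ with $\gamma^*$ supported on $B(\beta^*,T)$, so that $\|\gamma^*\|_1\le k$. Let $\Delta=\hat\gamma-\gamma^*$ and $\rho=\|XA\Delta\|_n$. Optimality in (2), the triangle inequality and homogeneity give, on the above event,
$$
\begin{aligned}
\tfrac12\rho^2+\lambda\|\Delta\|_1
&\le\varepsilon^TXA\Delta/n+2\lambda k\\
&\le Z\max(\rho/\delta,\ \|\Delta\|_1/k)+2\lambda k\\
&\le C_0\delta\rho+\lambda\|\Delta\|_1+2\lambda k .
\end{aligned}
$$
Thus $\rho^2\le(4C_0+8)\lambda k$ with probability at least $2/3$.

We pass to the expectation as in Bellec and Tsybakov (2016). By monotonicity of subgradients, the fitted vector is a 1-Lipschitz function of $y$. Hence $\rho$ is an $n^{-1/2}$-Lipschitz function of $\varepsilon$. Gaussian concentration about the median gives
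$$
E\rho^2\le2(4C_0+8)\lambda k+4/n\le C\lambda k. \qquad ∎
$$

**Proof of Theorem 1.** For the upper bound, take a rational $\lambda$ between $C_0n^{-2/3}k^{-1/3}$ and twice that value, and round $y$ to accuracy $1/n$. By the Lipschitz property, rounding changes the fit by at most $1/n$ in $\|\cdot\|_n$. Problem (2) is then a convex quadratic program with rational data, which is solvable in polynomial time (Kozlov et al., 1979). Proposition 1(b) applies.

The lower bounds follow from one claim. For $h\ge2$, a power of two $b\ge2$, and $q=b^h$,
$$
\tau\ge\frac{3hb}{4q^3}\quad\Longrightarrow\quad R^h_{\rm poly}(\tau)\ge\frac1{160q^2}. \tag{7}
$$
Suppose instead that a polynomial-time estimator has risk at most $1/(160q^2)$ for all large $n$. We contradict Assumption 3 with $K=q-1$, $\kappa=q$ and $\eta=1/q$.

*Step 1: the test.* Put $d=(K-1)/2$ and $m=N^d$, so that the input system has $r=qm$ equations. Index the $K$ positions of an equation by $\Omega$, and identify $\{1,\dots,m\}$ with $\{1,\dots,N\}^d$. Draw $\zeta_1,\dots,\zeta_r$ independently and uniformly from $\mathbb F_2^\ell$. Listing each $H_\omega$ in a fixed order, set
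$$
j(i,\omega)=(v_{ia})_{a\in H_\omega},\qquad \xi_{i\omega}=-(-1)^{\langle\zeta_i,\omega\rangle}.
$$

Form the tree and community types of Section 3.2. Let $X$ contain $4q^2$ subjects of each type. Then $n=4q^3m$ and $k=\lfloor\tau n\rfloor\ge3hbm$. The tree and the design do not depend on the right-hand sides $z_i$.

Let $\mu\in\mathbb R^n$ equal $z_i/(2q)$ on the subjects of type $i$. Run the estimator on $y=\mu+\varepsilon$ with fresh standard Gaussian noise. Let $\hat z_i$ be $2q$ times the average fitted value for type $i$. Accept if $\|\hat z-z\|^2\le0.1r$.

The test runs in time polynomial in $N$. The required digits of the Gaussian variables can be sampled with total variation error $o(1)$, which does not affect what follows. Jensen's inequality within each type gives
$$
\|\hat z-z\|^2\le\|\hat\mu-\mu\|^2. \tag{8}
$$

*Step 2: nearly satisfiable systems.* Suppose $s$ violates at most $\eta r=m$ equations. For a tuple $j=(j_1,\dots,j_d)$, set $\theta_j=s_{j_1}\cdots s_{j_d}$. Apply Lemma 1 to $w^{(i)}=(s_{v_{ia}})_{a\in\Omega}$. It shows that (4) holds whenever equation $i$ is satisfied and $\zeta_i\ne\operatorname{syn}(w^{(i)})$.

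The number of $i$ with $\zeta_i=\operatorname{syn}(w^{(i)})$ is binomial with mean $m$. By Chebyshev's inequality, it is at most $2m$ with probability at least $1-1/m$. Condition on any such outcome of the $\zeta_i$.

Lemma 2 now gives $\mu=X\beta$ for some $\beta\in\Theta(T,k)$, so the data follow model (1). By (8),
$$
E\|\hat z-z\|^2\le\frac n{160q^2}=\frac r{40}.
$$
By Markov's inequality, the test accepts with overall probability at least $3/4-o(1)$, uniformly over these systems.

*Step 3: random systems.* Now $z$ is uniform and independent of $X$. Applying Lemma 3 conditionally on $X$, the test accepts with probability $o(1)$. This contradicts Assumption 3 and proves (7).

*Step 4: choice of parameters.* For (5), take $b=2$ and $h=\ell$, where $\ell\ge2$ is the smallest integer with $3\ell/(2\cdot8^\ell)\le\tau$. If $\ell>2$, minimality gives
$$
\tau<\frac{3(\ell-1)}{2\cdot8^{\ell-1}}\le4^{1-\ell}.
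$$
Hence $\ell\le1+\log_4(1/\tau)$ and $q^3<12\ell/\tau$. If $\ell=2$, then $q^3=64$. In both cases,
$$
q^3\le C\tau^{-1}\log(1/\tau). \tag{9}
$$
Since $R_{\rm poly}\ge R^h_{\rm poly}$, (7) and (9) give the lower bound in (5).

For (6), fix $h$ and take the smallest power of two $b\ge2$ with $(3h/4)b^{1-3h}\le\tau$. Then $b\le C_h\tau^{-1/(3h-1)}$ for a constant $C_h$ depending only on $h$. Substituting $q^2=b^{2h}$ in (7) finishes the proof. ∎

**Proof of Corollary 1.** (a) The upper bound used only $\|\gamma^*\|_1\le k$, which still holds. For the lower bound, the vector in Lemma 2 equals $A\gamma$ for a $\gamma$ supported on at most $5m$ leaves, with $\|\gamma\|_\infty\le1$. The proof of (7) therefore applies whenever $\tau\ge5/(4q^3)$. Take $b=2$ and the smallest such power of two $q\ge4$.

(b) In Step 1, draw the type of each of the $n$ subjects uniformly from $\{1,\dots,r\}$, and put $\hat z_i=2q\hat f(x^{(i)})$. In Step 2 the loss equals $\|\hat z-z\|^2/(4q^2r)$, so again $E\|\hat z-z\|^2\le r/40$. Step 3 is unchanged, because Lemma 3 allows unequal numbers of subjects per type. ∎

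**Proof of Theorem 2.** We construct signs that satisfy (4) for most types, yet are exactly uniform on every set of at most $2D$ types.

*Step 1: parameters.* Put $\tau=k/n$, and choose $b=2$, $h=\ell$ and $q=2^\ell$ as in Step 4 above. By (9),
$$
\frac n{q^9}\ge\frac{ck^3}{n^2\log^3n}\ge\frac{c}{c_0}D\log n.
$$
For small $c_0$ we have $n\ge4q^3$. Let $m$ be the largest power of two with $4q^3m\le n$, and put $r=qm$. Then $n<8q^3m$ and $3hbm\le k$. Decreasing $c_0$ if necessary, we obtain
$$
2D\le\frac m{6000q^6},\qquad 2D\log r<\frac m3. \tag{10}
$$

*Step 2: indices.* Call a family $(W_i)_{i\in I}$ of nonempty subsets of $\Omega$ a *dependency* if

- $1\le|I|\le2D$;
- the elements of each $W_i$ sum to zero; and
- every index occurs an even number of times among the $j(i,\omega)$ with $i\in I$ and $\omega\in W_i$.

We show by a first-moment argument that some choice of indices has no dependency. Draw all $j(i,\omega)$ independently and uniformly. Let $U$ be the average of $m$ independent uniform signs. A fixed family with $\sum_i|W_i|=w$ meets the third condition with probability $EU^w$.

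A nonempty subset of $\Omega$ with zero sum has at least three elements, and at most $q^{w-1}/w!$ such subsets have size $w$. Summing over these subsets,
$$
\sum_W|U|^{|W|}\le\frac1q\sum_{w\ge3}\frac{(q|U|)^w}{w!}\le\frac{q^2}6|U|^3e^{q|U|}.
$$
For $t\le2D$, standard bounds for sums of signs and (10) give
$$
EU^{6t}\le(6t/m)^{3t},\qquad Ee^{2tq|U|}\le2e^{2t^2q^2/m}\le2e^{2t}.
$$
By the Cauchy–Schwarz inequality and (10), the expected number of dependencies is at most
$$
\begin{aligned}
\sum_{t=1}^{2D}\Bigl(\frac{er}t\Bigr)^t\Bigl(\frac{q^2}6\Bigr)^t\sqrt2\,e^t\Bigl(\frac{6t}m\Bigr)^{3t/2}
&=\sqrt2\sum_{t=1}^{2D}\Bigl(e^2\sqrt6\,q^3\sqrt{t/m}\Bigr)^t\\
&\le\sqrt2\sum_{t\ge1}4^{-t}<1 .
\end{aligned}
$$
Fix indices with no dependency.

*Step 3: shifts.* Identify $\{1,\dots,r\}$ with the field $\mathbb F_r$, and let $\pi:\mathbb F_r\to\mathbb F_2^\ell$ be a surjective $\mathbb F_2$-linear map. For a uniformly random polynomial $F$ over $\mathbb F_r$ of degree less than $2D$, put
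$$
\zeta_i=\pi\{F(i)\}+a_i.
$$
For any fixed $a_1,\dots,a_r$, any $2D$ of the $\zeta_i$ are independent and uniform.

Suppose for the moment that the $a_i$ are drawn independently and uniformly. For each $F$, the number of zero $\zeta_i$ is then binomial with mean $m$. By the Chernoff bound, it exceeds $2m$ with probability at most $e^{-m/3}$. There are $r^{2D}<e^{m/3}$ polynomials. We may therefore fix the $a_i$ so that, for every $F$, at most $2m$ of the $\zeta_i$ vanish.

*Step 4: the prior.* Draw $F$, $\theta\in\{\pm1\}^m$ and $z\in\{\pm1\}^r$ independently and uniformly, and set
$$
\xi_{i\omega}=-z_i(-1)^{\langle\zeta_i,\omega\rangle}\theta_{j(i,\omega)}.
$$
Then choose $m$ types at random and replace their $\xi_{i\omega}$ by fresh uniform signs. This noise is not needed for the bound, but without it Gaussian elimination would apply.

By (3), equation (4) always holds with at most $3m$ exceptions. Take $\beta^*$ from Lemma 2 and assign $4q^2$ subjects to each type. Any remaining subjects carry only one extra taxon, which is attached to the root and has coefficient zero. Then $|B(\beta^*,T)|\le3hbm\le k$.

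We claim that the variables $z_i$ and $\xi_{i\omega}$, for $i$ in any set $I$ of at most $2D$ types, are independent and uniform. It suffices to prove this before the replacement, by showing that every nonempty product of them has mean zero. This is clear for a product of the $z_i$ alone.

Otherwise, let $W_i$ collect the $\omega$ for which $\xi_{i\omega}$ occurs. Up to a factor depending only on $z$, the product equals
$$
\prod_{i\in I}(-1)^{\langle\zeta_i,\ \sum_{\omega\in W_i}\omega\rangle}\ \cdot\ \prod_{i\in I}\prod_{\omega\in W_i}\theta_{j(i,\omega)} .
$$
If some $W_i$ has nonzero sum, the first factor has mean zero. If all the sums vanish, the second factor has mean zero, because there is no dependency. Since $z$, $F$ and $\theta$ are independent, the claim follows.

*Step 5: the risk.* Consider the reference law in which all $z_i$ and $\xi_{i\omega}$ are independent and uniform, and responses of type $i$ still have mean $z_i/(2q)$. By Step 4, it agrees with our prior on the signs and data of any $2D$ types. The extra subjects contribute independent noise under both laws.

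Define $\hat z$ from $\hat\mu$ as in the proof of Theorem 1. If $\hat\mu$ has degree at most $D$, then $\|\hat z-z\|^2$ expands into integrable terms, each involving at most $2D$ types. Its expectation is therefore the same under both laws. By Lemma 3, that expectation is at least $0.15r$. Using (8), the bound $n<8q^2r$, and (9),
$$
E\|\hat\mu-X\beta^*\|_n^2\ge\frac{0.15}{8q^2}\ge c\left\{\frac{\tau}{\log(1/\tau)}\right\}^{2/3}. \qquad ∎
$$

## References

Alekhnovich, M. (2003). More on average case vs approximation complexity. *FOCS*.

Bangachev, K. (2026). A short note on algorithms for the noisy $k$-XOR problem. arXiv:2610.27147.

Barak, B. and A. Moitra (2016). Noisy tensor completion via the sum-of-squares hierarchy. *COLT*.

Bellec, P. C. and A. B. Tsybakov (2016). Bounds on the prediction error of penalized least squares estimators with convex penalty. arXiv:1609.06675.

Bien, J., X. Yan, L. Simpson, and C. L. Müller (2021). Tree-aggregated predictive modeling of microbiome data. *Scientific Reports* 11.

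Błasiok, J., P. Lou, A. Rosen, and M. Sudan (2026). Expanders meet Reed–Muller: Easy instances of noisy $k$-XOR. arXiv:2604.04188.

Buhai, R.-D., J. Ding, and S. Tiegel (2024). Computational-statistical gaps for improper learning in sparse linear regression. arXiv:2402.14103.

Chan, S. O. (2016). Approximation resistance from pairwise-independent subgroups. *Journal of the ACM* 63.

Corillon, M., S. Smeekes, and I. Wilms (2026). Sparse tree-based aggregation for time series regressions. arXiv:2606.03665.

Daniely, A. (2016). Complexity theoretic limitations on learning halfspaces. *STOC*.

Feige, U. (2002). Relations between average case complexity and approximation complexity. *STOC*.

Foster, D., H. Karloff, and J. Thaler (2015). Variable selection is hard. *COLT*.

Jia, H. and A. Vijayaraghavan (2026). Low-degree method fails to predict robust subspace recovery. arXiv:2603.02594.

Kelner, J., F. Koehler, R. Meka, and D. Rohatgi (2024). Lasso with latents: Efficient estimation, covariate rescaling, and computational-statistical gaps. *COLT*.

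Kothari, P. K., R. Mori, R. O'Donnell, and D. Witmer (2017). Sum of squares lower bounds for refuting any CSP. *STOC*.

Kozlov, M. K., S. P. Tarasov, and L. G. Khachiyan (1979). Polynomial solvability of convex quadratic programming. *Soviet Mathematics Doklady* 20.

Li, G., Y. Li, and K. Chen (2020). It's all relative: New regression paradigm for microbiome compositional data. arXiv:2011.05951.

Li, Z. and T. Wang (2026). Tree-aggregated compositional regression under measurement error. arXiv:2605.15469.

Mammen, E. and S. van de Geer (1997). Locally adaptive regression splines. *Annals of Statistics* 25.

Samorodnitsky, A. and L. Trevisan (2006). Gowers uniformity, influence of variables, and PCPs. *STOC*.

Schoenebeck, G. (2008). Linear level Lasserre lower bounds for certain $k$-CSPs. *FOCS*.

Schramm, T. and A. S. Wein (2022). Computational barriers to estimation from low-degree polynomials. *Annals of Statistics* 50.

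van de Geer, S. and J. Lederer (2013). The Lasso, correlated design, and improved oracle inequalities. *IMS Collections* 9.

van der Vaart, A. W. and J. A. Wellner (1996). *Weak Convergence and Empirical Processes*. Springer.

Xu, M. and G. Hu (2026). Learning collapsed patterns in compositional data: A Bayesian heterogeneous relative-shift approach. arXiv:2606.07373.

Yan, X. and J. Bien (2021). Rare feature selection in high dimensions. *Journal of the American Statistical Association* 116.

Zhang, Y., M. J. Wainwright, and M. I. Jordan (2014). Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. *COLT*.

Zhang, Y., M. J. Wainwright, and M. I. Jordan (2017). Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators. *Electronic Journal of Statistics* 11.
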